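# Panther Revisited: A Direct Proof of the Sample Size Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Panther estimates the similarity of two vertices by the fraction of sampled random paths that contain both. Its main theorem says that $\frac{c}{\varepsilon^2}\big(\log_2\binom T2+1+\ln\frac1\delta\big)$ paths of length $T$ give all similarities to within $\varepsilon$ with probability $1-\delta$, however large the network is. The original proof bounds a VC dimension and then invokes the optimal $\varepsilon$-approximation theorem. We prove the same statement in a few lines from Markov's inequality, with $c=12$. A separate refinement shows that $c=1/2$, a value originally chosen empirically, is valid for pairs of distinct vertices when $T\ge5$ and $\varepsilon\le0.01$.

**Keywords:** Path sampling; Sample size; Union bound

## 1. Introduction

Sampling is useful for similarity search in large networks only if the sample can be kept small. Zhang, Tang, Ma, Tong, Jing and Li [16] showed that their algorithm Panther needs just

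$$R=\frac{c}{\varepsilon^2}\Big(\log_2\binom T2+1+\ln\frac1\delta\Big)\tag{1}$$

random paths of length $T$ to reach error $\varepsilon$ with confidence $1-\delta$, where $c$ is an unspecified universal constant.

The difficulty in proving (1) is to avoid two extra logarithms. Hoeffding's inequality with a union bound over all pairs introduces the logarithm of the number of vertices. The classical argument of Vapnik and Chervonenkis [15] avoids this but introduces $\log(1/\varepsilon)$. The proof in [16] avoids both by quoting the optimal form of the VC theorem [7, 13], whose standard proofs use covering numbers and chaining.

We show that the plain union bound is enough, provided that each pair is charged in proportion to its similarity. A pair of similarity $s$ is misestimated with probability at most $2s/(e^{R\varepsilon^2/4}-1)$. The similarities add up to at most $\binom{T+2}{2}$, because a single path contains no more pairs than that. These two facts give (1), and we prove both without appeal to any cited result.

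**Organization.** Section 2 fixes the notation and the problem. Section 3 contains the complete proof and compares it with other routes. Section 4, which the main theorem does not need, sharpens the constant. Section 5 discusses earlier work and the origin of the ideas, and Section 6 concludes.

## 2. Problem Formulation

Let $G=(V,E,W)$ be a finite undirected network with vertices $v_1,\dots,v_{|V|}$ and positive edge weights $w_{ij}$. Isolated vertices lie on no path and are discarded. A random walk moves from $v_i$ to a neighbor $v_j$ with probability $w_{ij}/\sum_l w_{il}$.

**Definition 1 (Path similarity [16]).** A *$T$-path* is a sequence of $T+1$ vertices, possibly with repetitions, in which consecutive vertices are adjacent. Its weight $w(p)$ is the product of its $T$ transition probabilities. With both sums running over $T$-paths, set

$$S(v_i,v_j)=\frac{\sum_{p\,\ni\, v_i,v_j}w(p)}{\sum_p w(p)}.$$

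We allow $i=j$, so that every range considered in [16] is covered.

**Problem 1 (Sample size).** Given $T$ and $\varepsilon,\delta\in(0,1)$, find a number of random paths that suffices, in every network, to estimate all values $S(v_i,v_j)$ simultaneously to within $\varepsilon$ with probability at least $1-\delta$.

## 3. Path Sampling Without VC Dimension

### 3.1 Random Path Sampling

Panther draws $R$ independent walks of $T$ steps, each from a uniformly random start. Its estimate $\hat S(v_i,v_j)$ is the fraction of these walks that visit both $v_i$ and $v_j$.

The weights of the $T$-paths with a given start sum to $1$. One draw therefore produces $p$ with probability $w(p)/|V|=w(p)/\sum_{p'}w(p')$. Hence $S(v_i,v_j)$ is the probability that one walk visits both vertices, and $R\,\hat S(v_i,v_j)$ is binomial with parameters $R$ and $S(v_i,v_j)$.

### 3.2 Theoretical Analysis

**Preliminaries.** We use three elementary inequalities:

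- (a) $1+x\le e^x$ for all real $x$.
- (b) $e^x-1-x\le x^2$ for $|x|\le1$, since $\sum_{n\ge2}1/n!<1$.
- (c) $b^s\le1+s(b-1)$ for $b>0$ and $0\le s\le1$, since $b^s$ is convex in $s$.

**Theorem 1.** *For every network, all integers $T,R\ge1$ and every $\varepsilon\in(0,1)$,*

$$\Pr\Big[\max_{i,j}\big|\hat S(v_i,v_j)-S(v_i,v_j)\big|\ge\varepsilon\Big]\le\frac{(T+1)(T+2)}{e^{R\varepsilon^2/4}-1}.\tag{2}$$

*In particular, for $T\ge2$ and $\delta\in(0,1)$, this probability is at most $\delta$ whenever $R$ is at least the value in (1) with $c=12$.*

The second statement is the main theorem of [16]. The condition $T\ge2$ is needed only for (1) to be defined.

**Total Similarity.** The first lemma is the only place where the path length enters.

**Lemma 1.** $\sum_{i\le j}S(v_i,v_j)\le\binom{T+2}{2}$.

*Proof.* The sum is the expected number of pairs $i\le j$ such that one walk visits both $v_i$ and $v_j$. A walk visits at most $T+1$ vertices, and these form at most $\binom{T+2}{2}$ such pairs. ∎

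**Error of a Single Pair.** The second lemma is a tail bound proportional to the mean.

**Lemma 2.** *If $N$ is binomial with parameters $R$ and $s$, and $\varepsilon\in(0,1)$, then*

$$\Pr\big[\,|N/R-s|\ge\varepsilon\,\big]\le\frac{2s}{b-1},\qquad\text{where } b=e^{R\varepsilon^2/4}.$$

*Proof.* Let $Z=N-Rs$. For $\lambda=\pm\varepsilon/2$, applying (a), (b) and (c) in turn gives

$$\mathbb E\,e^{\lambda Z}=e^{-\lambda Rs}\big(1+s(e^\lambda-1)\big)^R\le e^{Rs(e^\lambda-1-\lambda)}\le b^s\le1+s(b-1).$$

So $Y=e^{\varepsilon Z/4}-e^{-\varepsilon Z/4}$ satisfies

$$\mathbb E\,Y^2=\mathbb E\,e^{\varepsilon Z/2}+\mathbb E\,e^{-\varepsilon Z/2}-2\le2s(b-1).$$

If $|Z|\ge R\varepsilon$, then $|Y|\ge b-1/b\ge b-1$. By Markov's inequality, this has probability at most $\mathbb E\,Y^2/(b-1)^2\le2s/(b-1)$. ∎

**Sample Size Guarantee.** It remains to add up the pairs.

*Proof of Theorem 1.* Sum the bound of Lemma 2 over all pairs $i\le j$ and apply Lemma 1. This proves (2).

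The right side of (2) is at most $\delta$ once

$$R\ge\frac4{\varepsilon^2}\ln\frac{T^2+3T+3}{\delta}.$$

For $T\ge2$ we have $T^2+3T+3\le13\binom T2$, the difference being $(T-2)(11T+3)/2$. Since $\ln13<3$, the logarithm above is at most $3\big(\log_2\binom T2+1+\ln\frac1\delta\big)$. Thus $c=12$ suffices. ∎

### 3.3 Top-$k$ Search

Suppose that all estimates are within $\varepsilon$, and fix a query vertex. Changing every entry of a list by at most $\varepsilon$ changes its $r$-th largest entry by at most $\varepsilon$. So, for every $r$, the vertex that Panther ranks $r$-th has true similarity within $2\varepsilon$ of the true $r$-th largest value. For the same reason, the vectors of sorted similarities used by Panther++ [16] are accurate to $\varepsilon$ in each coordinate.

### 3.4 Comparison of Proofs

Table 1 lists the routes we know to a bound of order $\varepsilon^{-2}\log(T/\delta)$. The middle three were developed for other problems and can be adapted to this one.

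**Table 1: What each route relies on, besides counting the pairs on a path.**

| Route | Ingredients |
|---|---|
| VC dimension [12, 16] | A shattering argument and the optimal VC theorem (symmetrization, covering numbers, chaining) |
| Average path length [10] | Variance-dependent tail bounds and an optimization over the possible vectors of means |
| Local Glivenko–Cantelli [3] | The Kearns–Saul inequality, a maximal inequality over the sorted means, and McDiarmid's inequality |
| Intrinsic dimension [9, 14] | A Bernstein inequality with a trace prefactor, applied to diagonal matrices |
| Section 3.2 | Inequalities (a)–(c) and Markov's inequality |

The proof in Section 3.2 treats rare and frequent pairs alike, handles both tails at once, and has no case distinctions. The reason is that $Y$ vanishes when the error does. The usual Chernoff variable $e^{\lambda Z}$ has mean at least $1$ even for a pair that never occurs, so summing it over pairs brings in the size of the network. The term $-2$ in $Y^2$ cancels exactly this contribution.

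## 4. Parameter Analysis

The experiments in [16] take $c=1/2$, $T=5$ and $\varepsilon=\sqrt{1/|E|}$. A theorem with an unspecified constant cannot justify that choice. A more careful version of Lemma 2 does so for every network with at least $10^4$ edges.

**Proposition 1.** *Let $T\ge5$, $0<\varepsilon\le0.01$ and $\delta\in(0,1)$, and let $R$ be at least the value in (1) with $c=1/2$. Then, with probability at least $1-\delta$, we have $|\hat S(v_i,v_j)-S(v_i,v_j)|<\varepsilon$ for all $i\ne j$.*

*Proof.* Put $K=\binom T2\ge10$, $x=R\varepsilon^2$ and $B=e^{2x}$. The assumption on $R$ gives $x\ge2$ and

$$\delta B\ge eK^{\log_2e}\ge e\cdot10^{0.442}K>7.5K.$$

Fix a pair of similarity $s$, and define $Z$ as in Lemma 2. Let $u=\min\{1,5s/2\}$ and $\theta=u\big(1+\frac23(1-u)\big)$. Then $\theta=1$ if $s\ge2/5$, and $\theta=\frac{25}{6}s(1-s)$ otherwise. Also,

$$1-\theta=\tfrac13(1-u)(3-2u)\ge\tfrac13(1-u)\ge0.$$

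Write $\mathbb E\,e^{\lambda Z}=e^{R\psi(\lambda)}$, where $\psi(\lambda)=\ln(1-s+se^\lambda)-s\lambda$. For $|\lambda|\le4\varepsilon$ we have $e^{|\lambda|}\le25/24$, so

$$\psi''(\lambda)=\frac{s(1-s)e^\lambda}{(1-s+se^\lambda)^2}\le\min\Big\{\frac14,\ s(1-s)e^{|\lambda|}\Big\}\le\frac\theta4.$$

Since $\psi(0)=\psi'(0)=0$, Taylor's theorem gives $\mathbb E\,e^{\pm4\varepsilon Z}\le B^\theta$. By the convexity of $\sinh$ on $[0,\infty)$, the bound $x\ge2$, and (a),

$$\frac{B^\theta-1}{B-1}=\frac{\sinh\theta x}{\sinh x}\,e^{-(1-\theta)x}\le\theta\,e^{-2(1-u)/3}\le u\le\frac{5s}2.$$

Hence $Y=e^{2\varepsilon Z}-e^{-2\varepsilon Z}$ has $\mathbb E\,Y^2\le5s(B-1)$. If $|Z|\ge R\varepsilon$, then $Y^2\ge B^2-2\ge B(B-1)$. By Markov's inequality, the pair is misestimated with probability at most $5s/B$.

As in Lemma 1, the similarities of the pairs $i<j$ sum to at most $\binom{T+1}2\le1.5K$. The total failure probability is therefore at most $7.5K/B<\delta$. ∎

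## 5. Related Work

The guarantee (1) is due to Zhang et al. [16], who adapted the analysis of betweenness centrality by Riondato and Kornaropoulos [12]. Their proof counts $\binom T2$ pairs on a path that has $T+1$ vertices. This affects only the constant, and Theorem 1 confirms their formula as printed. The optimal VC bound they use comes from Talagrand [13] and Li, Long and Srinivasan [7]. Alon et al. [1] give a recent account of the tools behind it.

The idea that a sum of means can replace the number of estimates is not ours. In path sampling, the closest work is by Pellegrina and Vandin [10]. They bound the sample size for betweenness through the sum of all centralities, which they identify with an average path length. Lemma 1 is the same observation for pairs. Cohen and Kontorovich [3] and Blanchard and Voráček [2] give finer dimension-free bounds for general vectors of Bernoulli means, and [3] also notes the route through the Kearns–Saul inequality [5]. For discrete distributions, Kontorovich and Painsky [6] apply Markov's inequality to a sum of high binomial moments.

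In technique, the closest work concerns random matrices. Hsu, Kakade and Zhang [4] and Minsker [9] remove the ambient dimension by replacing the exponential in the Chernoff method with a function that vanishes at zero. Tropp [14, Chapter 7] presents this method together with a convexity step like (c), and Martinez-Taboada and Ramdas [8] sharpen the resulting inequalities. Lemma 2 is a scalar instance of that idea, with $Y^2=2\cosh(\varepsilon Z/2)-2$. The hyperbolic cosine is itself a familiar tool for tail bounds, for example in Pinelis [11]. Our contribution is the short self-contained form of the argument, its use in place of the VC analysis of Panther, and the explicit constants.

## 6. Conclusion

Panther's sample size guarantee follows from two facts: the failure probability of a pair has a bound proportional to its similarity, and the total similarity is bounded in terms of $T$ alone. Neither fact uses the transition probabilities. The same proof therefore applies to independent samples from any distribution on sets of at most $T+1$ vertices, including walks in directed networks.
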